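# Residual level repulsion in a single spectrum of chaotic free fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free fermions occupying the $N$ levels of a GUE matrix show, on ensemble average, a residual repulsion of many-body levels on the scale of the single-particle spacing, with islands of attraction. We ask whether the spectrum of one Hamiltonian has this structure. For particle number $n\le N/2$ and $N\to\infty$, we prove that the ensemble average has it whenever $n\to\infty$, but a typical spectrum has it only up to $n\approx\ln N$. Its weight in a single spectrum is asymptotically the probability that a Poisson variable of mean $\ln N$ is at least $n$. For all larger $n$ we determine the leading logarithmic asymptotics of the form factor of a single spectrum, averaged over a time window proportional to $N$. At finite filling, and in the full Fock space, this logarithm is of order $\sqrt{N\ln N}$. Its coefficient is explicit, does not depend on the filling, and grows until the single-particle Heisenberg time.

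---

Random matrix theory computes ensemble averages, while an experiment measures one spectrum. For a single chaotic particle this difference is harmless. The spectral form factor (SFF) at a given time is not self-averaging [1], but averaging it over a window of times restores the ensemble result [2]. Level repulsion is therefore a property of individual systems.

Liao, Vikram and Galitski [3] studied what this repulsion becomes when many free fermions fill the chaotic levels. They found an exponential ramp in the averaged many-body SFF, as did Winer, Jian and Swingle [4]. From the end of the ramp, Ref. [3] deduced that distant many-body levels alternately repel and attract. Exact averages have since been obtained for the circular ensembles [5]. It is also known that typical late-time values of the SFF lie far below the mean. They are log-normal in Fock space [6], and Martin, Majumdar and Foini [7] argued that their logarithm has an Airy law at fixed filling.

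These results do not determine the two-level function of a given spectrum. That function involves an integral of the SFF over time, which may be dominated by values that are neither typical nor average. Here we compute it on the scale of the single-particle spacing, for every particle number.

*Model*— Let $h$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-N\mathrm{Tr}h^2/2}$ and eigenvalues $\varepsilon_j$. For fixed $\mu$, set
$$H=\sum_{i,j}f_i^\dagger(h_{ij}-\mu\delta_{ij})f_j .$$
The $n$-particle sector has $L_n=\binom Nn$ levels $E_\alpha$. Put $Z_n(t)=\sum_\alpha e^{-itE_\alpha}$. Since $|Z_n|=|Z_{N-n}|$, we take $n\le N/2$. Fix $0<a<b$ and define
$$K_n(t)=\langle|Z_n(t)|^2\rangle,\qquad \mathcal K_n=\frac1{b-a}\int_a^b|Z_n(N\tau)|^2\,d\tau. \tag{1}$$
Brackets denote the ensemble average, so $\mathcal K_n$ is a random quantity belonging to one Hamiltonian. We write $\mathcal K$ for the same time average of $|\sum_nZ_n|^2$, the SFF of the whole Fock space. The single-particle ramp is
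$$k(\tau)=\frac1\pi\int_0^{\min(\tau,2)}\sqrt{4-x^2}\,dx. \tag{2}$$
It reaches $1$ at the Heisenberg time $t=2N$.

*Results*— Throughout, $N\to\infty$ and $n=n(N)$ is any sequence in the stated range.

**Theorem 1 (ensemble average).** *Let $1\le n\le N/2$. The ratio $K_n(N\tau)/L_n$ is uniformly bounded for $\tau\ge a$. For each $\tau>0$ with $\tau\ne2$,*
$$K_n(N\tau)/L_n-k(\tau)^n\to0. \tag{3}$$

**Theorem 2 (one spectrum).** *Let $1\le n\le N/2$ and $\vartheta_n=\Pr\{\mathrm{Poisson}(\ln N)\ge n\}$. Then, in probability,*
$$\frac{\mathcal K_n}{L_n}-\frac{\vartheta_n}{b-a}\int_a^bk(\tau)^n\,d\tau\to0. \tag{4}$$

If $(\ln N-n)/\sqrt{\ln N}\to x$, then $\vartheta_n\to\Phi(x)$, the normal distribution function. The plateau of a single spectrum thus collapses within a window of $\sqrt{\ln N}$ particles. To describe what remains, set
$$M=\sqrt{N\ln N},\qquad V_r(b)=\sum_{j\ge1}\frac{k(jb)}{j^2}\,r^{2j}.$$

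**Theorem 3 (the ramp of one spectrum).** *For $\ln N\le n\le N/2$,*
$$\ln\mathcal K_n=2\min_{0<r\le1}\Big[M\sqrt{V_r(b)}-n\ln r\Big]-\ln N+o(\min\{n,M\}). \tag{5}$$
*In the full Fock space, $\ln\mathcal K=2M\sqrt{V_1(b)}+o(M)$. Both error estimates hold in probability.*

The two limits of Eq. (5) are
$$\ln(\mathcal K_n/L_n)=n\ln\frac{e\,k(b)\ln N}{n}-\ln N+o(n),\qquad \ln N\le n\ll M, \tag{6a}$$
$$\ln\mathcal K_n=2M\sqrt{V_1(b)}+o(M),\qquad M\ll n\le N/2. \tag{6b}$$

*Details of calculation*— We outline the argument here; the Supplemental Material contains the proofs. With $u_j=e^{-it(\varepsilon_j-\mu)}$ and $p(t)=\sum_ju_j$,
$$D_t(z)\equiv\prod_j(1+zu_j)=\sum_nZ_n(t)z^n,\qquad \ln D_t(z)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,p(jt)z^j. \tag{7}$$
For few particles, $|Z_n|^2/L_n\approx Y^n/n!$, where $Y=|p|^2/N$ is nearly exponentially distributed. On the plateau the ensemble average comes from $Y\approx n$. A window contains about $N$ independent times, so one sample only reaches $Y\approx\ln N$. This is the mechanism of the random energy model [8], and it gives Eq. (4).

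For larger $n$ the highest peaks dominate. We find all limiting shapes of $M^{-1}\ln D_t$ in the window and extract the coefficient $Z_n$ by steepest descent. This fails for $n\gg M$, when the saddle runs into the zeros of $D_t$ on the unit circle.

For independent phases at finite filling, Ref. [7] argued heuristically that $|Z_n|$ is nevertheless close to $\max_{|z|=1}|D_t|$. We prove the required version by deleting a few zeros near the maximum, which creates a usable saddle. An anticoncentration estimate then restores them.

*Discussion*— The two-level function of one spectrum, per level and in units of $1/N$, is
$$R_n(s)=\frac1{L_n}\sum_{\alpha\ne\beta}\delta\big(s-N(E_\alpha-E_\beta)\big).$$
Its Fourier transform is $|Z_n(N\tau)|^2/L_n-1$. To remove the slowly varying background, we test $R_n$ against functions whose Fourier transform lies in $C_c^\infty(\mathbb R\setminus\{0\})$. Approximating that transform by step functions, Theorems 1 and 2 give the following.

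**Corollary.** *Let $n\to\infty$, $n\le N/2$ and $\vartheta_n\to\vartheta$. Against each such test function,*
$$\langle R_n(s)\rangle\to-\frac{\sin2s}{\pi s},\qquad R_n(s)\to-\vartheta\,\frac{\sin2s}{\pi s}-(1-\vartheta)\,\delta(s), \tag{8}$$
*the second limit holding in probability.*

The first limit is the repulsion with islands of attraction found in Ref. [3], here at fixed particle number. The second shows that an individual spectrum has this structure if $1\ll n\le(1-c)\ln N$, for any $c>0$. For $n\ge(1+c)\ln N$ the islands vanish in this normalization, and the correlation hole is too narrow to resolve on the scale $1/N$. The same holds in Fock space, since $\mathcal K/2^N\to0$. There the ensemble result comes from a vanishing fraction of Hamiltonians.

Single-particle chaos is still visible in one spectrum at finite filling. The function $V_1(b)$ increases strictly up to $b=2$ and equals $\pi^2/6$ afterwards. A single sample therefore has a ramp that ends at $t=2N$, and the logarithm of its plateau is asymptotic to $\pi\sqrt{(2/3)N\ln N}$.

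Our results are restricted to the GUE and to times of order $N$. They do not address the exponentially small spacings between adjacent many-body levels.

**References**

[1] R. E. Prange, Phys. Rev. Lett. **78**, 2280 (1997).

[2] A. Pandey, Ann. Phys. **119**, 170 (1979); F. Haake, H.-J. Sommers and J. Weber, J. Phys. A **32**, 6903 (1999).

[3] Y. Liao, A. Vikram and V. Galitski, Phys. Rev. Lett. **125**, 250601 (2020).

[4] M. Winer, S.-K. Jian and B. Swingle, Phys. Rev. Lett. **125**, 250602 (2020).

[5] M. O. Flynn, L. Vidmar and T. N. Ikeda, arXiv:2410.07306; T. N. Ikeda, L. Vidmar and M. O. Flynn, Phys. Rev. B **111**, 144312 (2025).

[6] L. Campos Venuti, J. Odavić and A. Hamma, Phys. Rev. E **113**, 044128 (2026).

[7] O. Martin, S. N. Majumdar and L. Foini, arXiv:2610.41393.

[8] B. Derrida, Phys. Rev. B **24**, 2613 (1981); G. Ben Arous, L. Bogachev and S. Molchanov, Probab. Theory Relat. Fields **132**, 579 (2005).

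[9] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[10] E. Brézin and S. Hikami, Phys. Rev. E **55**, 4067 (1997); P. J. Forrester, arXiv:2006.00668, Eq. (1.20).

[11] U. Haagerup and S. Thorbjørnsen, Expo. Math. **21**, 293 (2003).

[12] V. Strassen, Z. Wahrsch. Verw. Gebiete **3**, 211 (1964).

---

# Supplemental Material

Section I collects single-particle estimates. Sections II, III and IV prove Theorems 1, 2 and 3.

Write $\lambda=\ln N$, $\mathcal T=[aN,bN]$ and $r_0=1-\lambda/N$. Constants $C,c>0$ do not depend on $N$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. The eigenvalues are labelled in random order. By passing to subsequences, we may assume that $n$, $(\lambda-n)/\sqrt\lambda$, $n/\lambda$, $n/M$ and $n/N$ all have limits, possibly infinite.

## I. Single-particle estimates

### A. Means and covariances

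Let $\Pi$ project onto the span of $x^le^{-Nx^2/4}$, $0\le l<N$, in $L^2(\mathbb R)$. The standard determinant formula [9] is
$$\Big\langle\prod_jF(\varepsilon_j)\Big\rangle=\det(\Pi F\Pi), \tag{S1}$$
with the determinant taken on the range of $\Pi$. For $F\ge0$, the arithmetic–geometric mean inequality gives
$$\Big\langle\prod_jF(\varepsilon_j)\Big\rangle\le\langle F(\varepsilon_1)\rangle^N. \tag{S2}$$
Hence sums $\sum_jf(\varepsilon_j)$ obey the Hoeffding and Bernstein inequalities as if the levels were independent.

Put $W(t)=\Pi e^{-it(x-\mu)}\Pi$, so that $\langle p(t)\rangle=\mathrm{Tr}\,W(t)$. In terms of oscillator operators, $\partial_x=\frac{\sqrt N}{2}(\hat a-\hat a^\dagger)$. Therefore $\|\partial_x\Pi\|\le N$, and $[\partial_x,\Pi]$ has rank two and trace norm $N$. The commutators of $\partial_x$ with $\Pi e^{-itx}$ and with $\Pi e^{-itx}\Pi e^{-it'x}$ are traceless. Expanding them by the Leibniz rule gives
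$$|\mathrm{Tr}\,W(t)|\le\frac N{|t|},\qquad|\mathrm{Tr}\,W(t)W(t')|\le\frac{2N}{|t+t'|}. \tag{S3}$$
For a function $\phi$ on the unit circle and $t\ge aN$, Fourier expansion and Cauchy–Schwarz then yield
$$\Big|\langle\phi(u_1)\rangle-\int\phi(e^{i\theta})\frac{d\theta}{2\pi}\Big|\le\frac{C\|\phi\|_2}{N}. \tag{S4}$$

Let $v(t)=1-N^{-1}\mathrm{Tr}\,W(t)W(t)^\dagger$ be the variance of $p(t)/\sqrt N$. The Brézin–Hikami identity [10] states that $v(t)$ is the expected fraction of singular values below $t/N$ of an $N\times N$ matrix with independent complex Gaussian entries of variance $1/N$. Thus $v$ is increasing. The quarter-circle law and the exponential tail of the largest singular value [11] give
$$v(N\tau)\to k(\tau)\ \text{ uniformly},\qquad1-v(N\tau)=O(e^{-c_\tau N})\ \text{ for }\tau>2. \tag{S5}$$

For complex $f$ with $\|f\|_\infty\le1/4$, expanding the logarithm of (S1) gives
$$\ln\big\langle e^{\sum_jf(\varepsilon_j)}\big\rangle=\mathrm{Tr}\,\Pi f+\tfrac12\mathrm{Tr}(\Pi f^2-\Pi f\Pi f)+O(N\|f\|_\infty^3).$$
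Take a fixed number of real times with $|t_l|\ge aN$ and complex numbers with $|z_l|\le C\lambda$. By (S3),
$$\ln\Big\langle\exp\sum_l\frac{z_lp(t_l)}{\sqrt N}\Big\rangle=\frac12\sum_{l,l'}z_lz_{l'}\gamma(t_l,t_{l'})+O(N^{-1/3}), \tag{S6}$$
where $\gamma(t,-t)=v(|t|)$ and $|\gamma(t,t')|\le3/|t+t'|$.

### B. Anticoncentration

For a set $J$ of labels, let $Z^J_l$ be the elementary symmetric polynomial $e_l$ of the $u_j$ with $j\notin J$.

**Lemma 1.** *Let $t\ge aN$. Given all the other eigenvalues, $u_j$ has density at most $C$ on the circle. If $|J|=m\le n$, then*
$$\big\langle|Z^J_{n-m}/Z_n|^{1/2}\big\rangle\le C^m.$$

*Proof.* The conditional density of $\varepsilon_j$ is proportional to $e^{-Nx^2/2}\prod_{l\ne j}(x-\varepsilon_l)^2$. It therefore equals $\psi^2$ for a unit vector $\psi$ in the range of $\Pi$. The density of $u_j$ with respect to $d\theta/2\pi$ is a Riemann sum of $\psi^2$ with mesh $2\pi/t$. It differs from $1$ by at most $(2\pi/t)\|(\psi^2)'\|_1\le4\pi N/t$.

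Now take $J=\{1,\dots,m\}$. Almost surely,
$$e_{n-j+1}(u_j,\dots,u_N)=(u_j+c_j)\,e_{n-j}(u_{j+1},\dots,u_N),$$
with $c_j$ depending only on $u_{j+1},\dots,u_N$. So $Z_n/Z^J_{n-m}=\prod_{j\le m}(u_j+c_j)$. Integrate out $\varepsilon_1,\dots,\varepsilon_m$ in this order, using $\sup_{w\in\mathbb C}\int|e^{i\theta}+w|^{-1/2}d\theta<\infty$. ∎

### C. Uniform bounds

**Lemma 2.** *The following hold simultaneously w.h.p.*

(i) *$|p(t)|+|p'(t)|\le CM$ for $aN\le t\le N^2$.*

(ii) *$|\ln D_t(z)-\ln D_t(z')|\le CM|z-z'|^{1/2}$ for $t\in\mathcal T$ and $|z|,|z'|\le r_0$.*

(iii) *For $t\in\mathcal T$, every arc of the unit circle of length $y\ge\lambda/N$ contains $Ny/2\pi+O(M\sqrt y)$ zeros of $D_t$.*

*Proof.* W.h.p. $\max|\varepsilon_j|\le3$. It then suffices to prove the bounds on polynomially fine grids, with failure probability an arbitrarily high power of $1/N$.

Hoeffding's inequality and (S3) give $|p(t)|\le CM$ on $[aN/2,2N^2]$. The frequencies of $p$ lie in a fixed interval, so $p'$ is the convolution of $p$ with a fixed Schwartz function. As $|p|\le N$ everywhere, (i) follows.

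For $|z|=1-y\le r_0$, the function $\phi(u)=u/(1+zu)$ has zero circle average, $\|\phi\|_2^2\le1/y$ and $\|\phi\|_\infty\le1/y$. Bernstein's inequality, (S4) and Lemma 1 give
$$|\partial_z\ln D_t(z)|\le C\big(\sqrt{N\lambda/y}+\lambda/y\big)\le CM/\sqrt y.$$
For (ii), integrate along a path that moves inward by $\min(|z-z'|,|z|)$, across, and back out. Bernstein's inequality for the indicator of an arc gives (iii). ∎

## II. The ensemble average

### A. Boundedness

Choose $r^2=n/(N-n)\le1$. By Stirling's formula,
$$r^{-2n}(1+r^2)^N\le C\sqrt n\,L_n. \tag{S7}$$
Define
$$A(\varphi)=\int|1+re^{i\theta}|\,|1+re^{i(\theta+\varphi)}|\,\frac{d\theta}{2\pi}.$$
Jensen's inequality gives $A\ge1$. The first Fourier coefficient of $|1+re^{i\theta}|$ is
$$\int\frac{2r\cos^2\theta}{|1+re^{i\theta}|+|1-re^{i\theta}|}\frac{d\theta}{2\pi}\ge\frac r4.$$
By Parseval, $A(\varphi)\le1+r^2-r^2(1-\cos\varphi)/8$. For $t\ge aN$, Cauchy's formula, (S2) and (S4) now give
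$$r^{2n}K_n\le\iint\big\langle|D_t(re^{i\theta})D_t(re^{i\theta'})|\big\rangle\frac{d\theta\,d\theta'}{4\pi^2}\le C\int A^Nd\varphi\le\frac{C(1+r^2)^N}{\sqrt n}.$$
With (S7), this proves $K_n\le CL_n$.

### B. The limit

For fixed $n$, Eq. (7) writes $Z_n$ as $p(t)^n/n!$ plus products of fewer than $n$ factors $p(jt)$. By (S6), each $p(jt)/\sqrt N$ converges with all its moments to a circular complex Gaussian of variance $k(j\tau)$. Hence $K_n/L_n\to k(\tau)^n$.

For $n\to\infty$ we use a number-resolved form of the determinant in Ref. [3]. Put $B_\theta=e^{i\theta}W+e^{-i\theta}W^\dagger$ and $\alpha=r/(1+r^2)$. By (S1), for every $r$,
$$\sum_lr^{2l}K_l=(1+r^2)^N\int\det(1+\alpha B_\theta)\frac{d\theta}{2\pi}. \tag{S8}$$

Let $\tau<2$ and choose $r$ as in (S7), so that $\alpha^2\ge n/2N$. We have $\|\alpha B_\theta\|\le1$, and $\ln(1+x)\le x-x^2/4$ on $[-1,1]$. By (S3), $\mathrm{Tr}B_\theta=O(1)$ and $\mathrm{Tr}B_\theta^2=2N(1-v)+O(1)$. Keeping only the term $l=n$ in (S8),
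$$K_n/L_n\le C\sqrt n\,e^{-n(1-v)/4}\to0.$$

Let $\tau>2$. Odd powers of $\alpha$ drop out of (S8), so $K_n=\sum_ld_l\binom{N-2l}{n-l}$, where $d_l$ is the coefficient of $\alpha^{2l}$ in the integral. Here $d_0=1$ and $|d_l|\le(2\|W\|_1)^{2l}/(2l)!$. Each binomial coefficient is at most $L_n$, and $\|W\|_1^2\le N^2(1-v)\to0$ by (S5). Thus $K_n/L_n\to1$, which completes the proof of Theorem 1. ∎

## III. The threshold at $n=\ln N$

Subsections A to C assume $n=O(\lambda)$. An overbar denotes the average over $t\in\mathcal T$, and $Y(t)=|p(t)|^2/N$.

### A. Reduction to the single-particle SFF

By Lemma 2(i), for $j\le n$ the coefficient of $z^j$ in $D_t(z)e^{-p(t)z}$ is bounded by that of $\exp(CM\sum_{l\ge2}z^l)$. Evaluating this series at $z=M^{-1/2}$ bounds the coefficient by $CM^{j/2}$. Therefore
$$\Big|Z_n-\frac{p^n}{n!}\Big|\le C\,\frac{\max(|p|,\sqrt N)^n}{n!}\sum_{j\ge2}\big(n\sqrt{M/N}\big)^j.$$
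Also $L_n=(1+O(n^2/N))N^n/n!$. So w.h.p., uniformly on $\mathcal T$,
$$\frac{|Z_n|^2}{L_n}=\frac{Y^n+O(N^{-1/3})(1+Y^n)}{n!}. \tag{S9}$$

### B. High moments

Let $t,t'\in\mathcal T$ with $|t-t'|\ge\lambda^5$. Uniformly over integers $0\le i,j\le\lambda^2$,
$$\langle Y(t)^iY(t')^j\rangle=(1+o(1))\,i!\,j!\,v(t)^iv(t')^j. \tag{S10}$$
To see this, apply (S6) at the times $t,-t,t',-t'$. The generating function equals $e^{v(t)z_1z_2+v(t')z_3z_4}(1+O(\lambda^{-3}))$. Extract the coefficient of $(z_1z_2)^i(z_3z_4)^j$ on the circles $|z_{1,2}|^2=(i+1)/v(t)$ and $|z_{3,4}|^2=(j+1)/v(t')$. By Stirling's formula, the relative error is $O(\lambda^{-3}\sqrt{(i+1)(j+1)})=o(1)$.

Put $\lambda_\pm=\lambda\pm\lambda^{1/4}$. Markov's inequality with $i=\lfloor y\rfloor$ gives $\Pr\{Y(t)>y\}\le C\sqrt y\,e^{-y}$ for $1\le y\le2\lambda$. By Lemma 2(i), $Y$ changes by $O(1)$ in time $1/\lambda$. A union bound over $O(N\lambda)$ times shows that
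$$\max_{\mathcal T}Y\le\lambda_+\quad\text{w.h.p.} \tag{S11}$$

### C. The time average

Suppose $n$ is fixed. Pairs with $|t-t'|<\lambda^5$ form a fraction $O(\lambda^5/N)$ of $\mathcal T^2$, and their moments are bounded by Cauchy–Schwarz. So (S10) gives convergence of $\overline{Y^n}/n!$ in mean square to the average of $k^n$. As $\vartheta_n\to1$, this is Eq. (4).

Suppose $n\to\infty$ and $(\lambda-n)/\sqrt\lambda\to x\in[-\infty,\infty]$. For a pair of times as in (S10), reweight the ensemble by $Y(t)^nY(t')^n$. For every real $s$ and $l=\lfloor s\sqrt n\rfloor$,
$$\frac{(n+l)!}{n!\,n^l}\to e^{s^2/2}.$$
By (S10) and convexity, the joint moment generating function of the two variables $\sqrt n\ln(Y/nv)$ converges to that of two independent standard normals. The same argument applies to one time.

Let $t=N\tau$ with $\tau\ne2$. If $\tau<2$, then $v^n\to0$. If $\tau>2$, then $v^n\to1$ and $\sqrt n\ln(\lambda_\pm/nv)\to x$. Hence the truncated variables $X_\pm=Y^n\mathbf 1\{Y\le\lambda_\pm\}/n!$ satisfy
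$$\langle X_\pm(N\tau)\rangle\to\Phi(x)\mathbf 1_{\tau>2},\qquad\langle X_-(N\tau)X_-(N\tau')\rangle\to\Phi(x)^2\,\mathbf 1_{\tau>2}\mathbf 1_{\tau'>2}$$
for almost all $\tau,\tau'$. The first average is uniformly bounded, and so is the second when $|t-t'|\ge\lambda^5$.

Since $X_-\le e^{\lambda_-}$, the closer pairs contribute $O(\lambda^5e^{-\lambda^{1/4}})=o(1)$ to the second moment of $\overline{X_-}$. Thus $\overline{X_-}$ converges in mean square to $\Phi(x)$ times the average of $\mathbf 1_{\tau>2}$. The nonnegative difference $\overline{X_+}-\overline{X_-}$ has mean tending to zero. Together with (S9), (S11) and $\vartheta_n\to\Phi(x)$, this proves Eq. (4).

### D. Larger particle numbers

If $n/\lambda\to\infty$, then $\vartheta_n\to0$, and we need $\mathcal K_n/L_n\to0$. This follows from Theorem 3, whose proof below does not use the present subsection. For $n=o(M)$ it is immediate from Eq. (6a). For $n\ge cM$ we have $\ln\mathcal K_n=O(M)$, while $\ln L_n/M\to\infty$. This completes the proof of Theorem 2. ∎

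## IV. The ramp of one spectrum

### A. Limiting shapes of the generating function

Write $k_j=k(jb)$ and $V_r=V_r(b)$. Define
$$\mathcal E=\Big\{F(z)=\sum_{j\ge1}c_jz^j:\ \sum_jj^2|c_j|^2/k_j\le1\Big\}.$$
By Cauchy–Schwarz, $|F(z)|\le\sqrt{V_r}$ on $|z|=r\le1$. Equality is attained at $z=r$ by
$$F_r(z)=V_r^{-1/2}\sum_jk_jr^jz^j/j^2.$$
The next lemma is an analogue of Strassen's functional law [12]. Distances are in the supremum norm on $|z|\le r_0$.

**Lemma 3.** *The following hold with errors tending to zero in probability.*

(a) *For all $t\in\mathcal T$, $M^{-1}\ln D_t$ is within $o(1)$ of $\mathcal E$.*

(b) *For each $F\in\mathcal E$ there is a subinterval of $\mathcal T$ of length $1/\lambda$ on which $M^{-1}\ln D_t$ is within $o(1)$ of $F$.*

*Proof.* By Lemma 2(ii), replacing $z$ by $\rho z$ changes $M^{-1}\ln D_t$ by $O(\sqrt{1-\rho})$ and makes its $j$th Taylor term $O(\rho^j)$. Series in $\mathcal E$ have uniformly small tails. It therefore suffices to treat the vector $(p(jt)/M)_{j\le d}$ for fixed $d$, and the ellipsoid $\sum_{j\le d}|a_j|^2/k_j\le1$. By Lemma 2(i), this vector changes by $o(1)$ in time $1/\lambda$.

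For $\eta\in\mathbb C^d$, set $U_t=2\lambda\,\mathrm{Re}\sum_j\bar\eta_jp(jt)/M$ and $\Sigma=\sum_j|\eta_j|^2k_j$. Equation (S6) gives
$$\ln\langle e^{U_t}\rangle=\lambda\sum_j|\eta_j|^2v(jt)+o(1)\le(\Sigma+o(1))\lambda. \tag{S12}$$
If $\Sigma=1$, then $\Pr\{U_t>2(1+\delta)\lambda\}\le N^{-1-2\delta+o(1)}$. A union bound over $O(N\lambda)$ times and a finite net of directions $\eta$ proves (a).

For (b), it suffices to approach an interior point $(a_j)$ of the ellipsoid. Take $\eta_j=a_j/k_j$, so that $\Sigma<1$, and put $w_t=e^{U_t}/\langle e^{U_t}\rangle$. Let $A_t$ be the event that
$$|p(jt)/M-\eta_jk(jt/N)|\le\delta\quad\text{for all }j\le d.$$
Chernoff's bound, with (S12) applied at nearby $\eta$, gives $\langle w_t\mathbf 1_{A_t}\rangle\to1$. For small $\delta$ we have $w_t\mathbf 1_{A_t}\le N^{\Sigma+C\delta+o(1)}\le N^{1-c}$.

By (S6), $\langle w_tw_{t'}\rangle=1+o(1)$ unless $|jt-j't'|<\lambda^5$ for some $j,j'\le d$. The exceptional pairs form a fraction $O(\lambda^5/N)$. So the average of $w_t\mathbf 1_{A_t}$ over $[(b-\delta)N,bN]$ tends to $1$ in mean square, and w.h.p. some $A_t$ occurs there. Now let $\delta\to0$. ∎

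### B. A stable form of steepest descent

**Lemma 4.** *Let $m\to\infty$ with $N$. Let $g$ be analytic on a disc $B$ centred at $\zeta_0$, with $g'(\zeta_0)=0$ and $g''(\zeta_0)>0$. Let $\Gamma_N$ be vertical segments centred at $\zeta_0$, of length between $1$ and $e^{o(m)}$. Suppose entire functions $f_N$ satisfy*

(i) *$m^{-1}\ln|f_N|\to\mathrm{Re}\,g$ uniformly on $B$;*

(ii) *for each $\delta>0$, $\ \limsup_N\sup_{\zeta\in\Gamma_N,\,|\zeta-\zeta_0|\ge\delta}m^{-1}\ln|f_N(\zeta)|<\mathrm{Re}\,g(\zeta_0)$.*

*Then $m^{-1}\ln\big|\int_{\Gamma_N}f_N\,d\zeta\big|\to\mathrm{Re}\,g(\zeta_0)$.*

*Proof.* By (i), $f_N$ has no zeros in $B$ for large $N$. Up to imaginary constants, $g_N=m^{-1}\ln f_N$ converges to $g$ with all derivatives on a smaller disc. By Hurwitz's theorem it has a critical point $\zeta_N\to\zeta_0$.

Move the part of $\Gamma_N$ within a small distance $\delta$ of $\zeta_0$ horizontally so that it passes through $\zeta_N$. On this part,
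$$g_N(\zeta_N+is)=g_N(\zeta_N)-\tfrac12g_N''(\zeta_N)s^2+O(|s|^3).$$
By dominated convergence its integral has modulus $(1+o(1))|f_N(\zeta_N)|\sqrt{2\pi/(mg''(\zeta_0))}$. The two connecting pieces and the rest of $\Gamma_N$ contribute exponentially less. ∎

### C. Particle numbers up to order $M$

For $n=o(M)$, the minimum in Eq. (5) equals $n\ln(eM\sqrt{k_1}/n)+o(n)$, and $\ln L_n=n\ln(eN/n)+o(n)$. In this range Eqs. (5) and (6a) are therefore equivalent.

*Case $\lambda\le n=O(\lambda)$.* Put $y=(k_1+\delta)\lambda$ and $j=\lfloor\lambda\rfloor$. By Lemma 3(a), w.h.p. $Y\le y$ on $\mathcal T$. By (S10),
$$\langle Y^n\mathbf 1\{Y\le y\}\rangle\le y^{n-j}\langle Y^j\rangle\le y^nN^{-1+o(1)}.$$
Markov's inequality and (S9) give the upper bound in Eq. (6a). By Lemma 3(b) with $F=\sqrt{k_1}z$, we have $Y\ge(k_1-\delta)\lambda$ on a fraction $N^{-1+o(1)}$ of $\mathcal T$. This gives the lower bound.

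From now on $n/\lambda\to\infty$, so powers of $N$ are absorbed in the error term. We need an upper bound for $|Z_n|$ on all of $\mathcal T$, and a matching lower bound on a set of measure at least $1/(2\lambda)$. The upper bounds all come from Lemma 3(a) and Cauchy's estimate
$$|Z_n|\le r^{-n}\max_{|z|=r}|D_t(z)|. \tag{S13}$$

*Case $\lambda\ll n\ll M$.* Lemma 2(ii) gives $\ln D_t(z)=p(t)z+O(M|z|^2)$ for $|z|\le1/2$. Take $r=n/(M\sqrt{k_1})$ in (S13). For the lower bound, use the interval of Lemma 3(b) for $F=\sqrt{k_1}z$. Apply Lemma 4 on $[-i\pi,i\pi]$ with
$$m=n,\qquad f_N(\zeta)=D_t\big(ne^\zeta/p(t)\big)e^{-n\zeta},\qquad g(\zeta)=e^\zeta-\zeta.$$
It gives $|Z_n|=(e|p(t)|/n)^ne^{o(n)}$, as required.

*Case $n/M\to\xi\in(0,\infty)$.* Let $r$ minimize $\sqrt{V_r}-\xi\ln r$, and use it in (S13). Since $\partial_rV_r\to\infty$ as $r\to1$, we have $0<r<1$. Stationarity reads $rF_r'(r)=\xi$. On the interval of Lemma 3(b) for $F_r$, apply Lemma 4 on $[-i\pi,i\pi]$ with
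$$m=M,\qquad f_N(\zeta)=D_t(re^\zeta)e^{-n\zeta},\qquad g(\zeta)=F_r(re^\zeta)-\xi\zeta.$$
The hypotheses hold because all coefficients of $F_r$ are positive. We obtain $\ln|Z_n|=M\sqrt{V_r}-n\ln r+o(M)$.

### D. Particle numbers much larger than $M$

Let $D_t^*=\max_{|z|=1}|D_t(z)|$. For $|u|=1$,
$$|1+r_0u|^2=(1-r_0)^2+r_0|1+u|^2. \tag{S14}$$
Hence $D_t^*$ exceeds $\max_{|z|=r_0}|D_t|$ by a factor of at most $r_0^{-N/2}\le N$. By Lemma 3, $\ln D_t^*\le M\sqrt{V_1}+o(M)$ on $\mathcal T$, with asymptotic equality on an interval of length $1/\lambda$. For $n\gg M$ the minimum in Eq. (5) is $M\sqrt{V_1}+o(M)$. Since $|Z_n|\le D_t^*$, it remains to prove the following.

**Lemma 5.** *Let $n/M\to\infty$ and $n\le N/2$. W.h.p., $\ln|Z_n(t)|\ge\ln D_t^*-o(M)$ for all $t\in\mathcal T$ outside a set of measure $1/N$.*

*Proof.* Set $m=\lceil M\sqrt{M/n}\,\rceil$ and $y=m/n$. Then
$$y\to0,\qquad m\ge N^{1/4},\qquad M\sqrt y=o(m),\qquad m\ln(1/y)=o(M).$$
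Let $\omega=\pi\lim n/N\in[0,\pi/2]$. Steps 1 to 3 are deterministic on the event of Lemma 2. They apply to any sequence of times $t\in\mathcal T$ and admissible sets $J$, so their conclusion is uniform in these choices.

*Step 1: the zeros to be deleted.* Rotate $z$ so that the maximum of $|D_t|$ on $|z|=r_0$ is at $z=r_0$. This does not change the moduli of the coefficients. Put $z=e^{-y\zeta}$. By Lemma 2(ii) and (S14),
$$\ln|D_t(e^{-y\zeta})|=\ln D_t^*+o(m) \tag{S15}$$
on compact subsets of $\mathrm{Re}\,\zeta>0$. The zeros of $D_t$ lie at $\zeta=is_j$ with $|s_j|\le\pi/y$.

If $\omega>0$, the only admissible set $J$ consists of the $m$ labels with smallest $|s_j|$. By Lemma 2(iii), these $s_j$ become uniformly distributed on $[-\omega,\omega]$. All other zeros have $|s_j|\ge\omega-o(1)$.

If $\omega=0$, put $\sigma=\max(y,\sqrt{n/N})\to0$, and admit every set of $m$ labels with $|s_j|\le\sigma$. By Lemma 2(iii), there are at least $N\sigma y/4\ge2m$ such labels.

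The admissible sets form a fraction of all $m$-element sets that is at least $N^{-m}$ in the first case and $(\sigma y/8)^m$ in the second. In both cases it is at least $y^{3m}$ for large $N$.

*Step 2: the saddle.* For admissible $J$, let $q(z)=\prod_{j\in J}(1-ze^{iys_j})$, which divides $D_t$. Define the entire function
$$f_N(\zeta)=\frac{y^m}{D_t^*}\,\frac{D_t(z)}{q(z)}\,z^{-(n-m)},\qquad z=e^{-y\zeta}.$$
For any vertical segment $\Gamma_N$ of length $2\pi/y$, Cauchy's formula gives
$$|Z^J_{n-m}|=\frac{D_t^*\,y^{1-m}}{2\pi}\Big|\int_{\Gamma_N}f_N\,d\zeta\Big|. \tag{S16}$$
By (S15), $m^{-1}\ln|f_N|\to\mathrm{Re}\,g$ locally uniformly in $\mathrm{Re}\,\zeta>0$, where
$$g(\zeta)=\zeta-\frac1{2\omega}\int_{-\omega}^{\omega}\ln(\zeta-is)\,ds.$$
For $\omega=0$ this means $\zeta-\ln\zeta$. We have
$$g'(\zeta)=1-\frac1\omega\arctan\frac\omega\zeta,\qquad g''(\zeta)=\frac1{\omega^2+\zeta^2}.$$
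The saddle is at $\zeta_0=\omega\cot\omega\in[0,1]$.

The function $\mathrm{Re}\,g$ is strictly decreasing in $|\mathrm{Im}\,\zeta|$ on vertical lines in the right half-plane. For $\omega>0$ it extends continuously to the imaginary axis, where the same is true. Fix $\mathrm{Re}\,\zeta\in(0,1]$ and a large $R$. If $R\le|\mathrm{Im}\,\zeta|\le\pi/y$, each factor of $q$ has modulus at least $cyR$, and $|D_t|\le D_t^*$. There $m^{-1}\ln|f_N|\le1-\ln(cR)$. So both hypotheses of Lemma 4 hold when $\omega<\pi/2$.

*Step 3: half filling.* If $\omega=\pi/2$, then $\zeta_0=0$. Up to a factor independent of $\zeta$,
$$|f_N(\zeta)|=e^{o(m)\mathrm{Re}\,\zeta}\prod_{j\notin J}\big|2\sinh\big(y(\zeta-is_j)/2\big)\big|.$$
Each factor in the product is even in $\mathrm{Re}\,\zeta$ and increases with $|\mathrm{Re}\,\zeta|$. Upper bounds for $m^{-1}\ln|f_N|$ on the line $\mathrm{Re}\,\zeta=\delta$ therefore extend horizontally to $|\mathrm{Re}\,\zeta|\le\delta$, up to $o(1)$. Letting $\delta\to0$ gives hypothesis (ii) on the imaginary axis.

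Taking $\delta=1$ shows that $m^{-1}\ln|f_N|$ is uniformly bounded above on $|\zeta|<1$. It is harmonic there, because the zeros have been deleted, and it converges on the right half of this disc. By Harnack's theorem it converges locally uniformly on the whole disc. The limit is the real part of the analytic continuation of $g$, which gives hypothesis (i).

In all cases Lemma 4 and (S16) yield, for large $N$,
$$|Z^J_{n-m}|=D_t^*\,y^{-m}e^{O(m)}\ge D_t^*. \tag{S17}$$

*Step 4: restoring the zeros.* By Lemma 1, Markov's inequality and Fubini's theorem, w.h.p.
$$\binom Nm^{-1}\sum_{|J|=m}\big|Z^J_{n-m}/Z_n\big|^{1/2}\le N^3C^m$$
outside a set of times of measure $1/N$. Keeping only the admissible sets and using (S17),
$$y^{3m}\,(D_t^*/|Z_n|)^{1/2}\le N^3C^m.$$
The lemma follows from $m\ln(1/y)=o(M)$. ∎

### E. The full Fock space

Here $\sum_nZ_n(t)=D_t(1)$, so the bound on $D_t^*$ gives the upper bound. Lemma 3(b) with $F=F_1$ provides an interval of length $1/\lambda$ on which $\ln|D_t(r_0)|=M\sqrt{V_1}+o(M)$. By (S2), (S14) and the density bound in Lemma 1,
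$$\Big\langle\Big|\frac{D_t(r_0)}{D_t(1)}\Big|^{1/2}\Big\rangle\le\Big\langle\Big(1+\frac{(1-r_0)^2}{|1+u_1|^2}\Big)^{1/4}\Big\rangle^N\le\big(1+C(1-r_0)\big)^N\le N^C.$$
As in Step 4, w.h.p. $|D_t(1)|\ge N^{-C}|D_t(r_0)|$ outside a set of times of measure $1/N$. Hence $\ln\mathcal K=2M\sqrt{V_1}+o(M)$, which completes the proof of Theorem 3. ∎
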